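# Hidden Oscillations and Order-Sharp Convergence Thresholds for Voltage-Limited Reactive Power Sharing in Three-Inverter Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract—** Abdolmaleki, Simpson-Porco, and Bergna-Diaz gave a distributed controller that shares reactive power among inverter-based resources (IBRs) under voltage limits. Their stability theorem needs a linear matrix inequality (LMI) and a fast optimizer. We determine how far each hypothesis can be weakened on two explicit families of three-IBR rings, using their reduced models with linearized power flow. One family has a small mismatch $\mu$ in the ratings. The other has identical IBRs and lossless lines with a small mismatch $\mu$. In both, every load has a unique steady state, and the closed-loop Jacobian is Hurwitz wherever it exists. Nevertheless, if the total damping ratio is below a constant multiple of $\mu$, some load produces a periodic orbit on which no IBR saturates. With still lighter damping, the orbit is attracting. Lyapunov bounds match this threshold up to absolute constants, which we do not compute. At high $R/X$, the LMI is therefore order-optimal on the first family among convergence tests that do not involve the integrator time constant. At small consensus gain, we obtain the order of the timescale separation that the second family requires.

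**Index Terms—** Hidden attractors, inverter-based resources, Kalman conjecture, reactive power sharing, voltage stability.

## I. Introduction

An inverter can change its share of the reactive load only by moving its voltage, and that voltage must stay in a narrow band. The controller of [1] enforces the band by passing an integrator state through a hyperbolic tangent. A primal-dual optimizer supplies the integrator's setpoint. The steady state is exponentially stable if an LMI is feasible and the optimizer is fast enough [1, Theorem 1].

Both hypotheses have a cost. The LMI is met by raising a leakage gain $\beta$, which increases the sharing error. A fast optimizer needs fast communication. It is tempting to replace them by an eigenvalue check over all operating points, saturated ones included. We show that no such check guarantees convergence, and we measure how much of each hypothesis is needed.

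### A. Literature Review and Research Gaps

Later work adapts the controller to dc microgrids and proves global stability under leakage and timescale conditions [2]. These conditions, like those of [1], are only sufficient. Unequal ratings can destabilize linear consensus-based current sharing [3], but that instability is visible in the eigenvalues.

Whether stability of every linearization implies global stability is the Kalman and Markus–Yamabe problem. Counterexamples are classical [4], [5]. Recent ones include polynomial fields in three dimensions [6]. Related conjectures have computer-assisted counterexamples for linear-threshold networks [7] and four-species Lotka–Volterra systems (see [8]). These constructions are not constrained by a power network or a prescribed controller. Hidden attractors that coexist with a stable operating point have also been reported in grid-forming microgrids; see the survey [9].

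To our knowledge, no microgrid under the controller of [1] has been shown to oscillate while all its linearizations are stable. Nor do we know of a lower bound that matches either hypothesis of [1, Theorem 1].

### B. Contributions

The results concern the two families of Section II, with linearized power flow, the fast filters eliminated, and a small mismatch $\mu$ (Assumption 1).

***C1)*** Every load has a unique steady state, and the Jacobian is Hurwitz at every state where it exists (Lemma 1 and Theorem 1).

***C2)*** If the total damping ratio is at most $c\mu$, with $c$ an absolute constant, some load produces an unsaturated periodic orbit. For lighter damping the orbit is attracting (Theorem 3). It then persists under the nonlinear power flow and the full controller, provided the voltage band is narrow and the eliminated dynamics are fast (Proposition 1).

***C3)*** We prove matching sufficient conditions for convergence (Theorem 2). In the first family at high $R/X$, a test that ignores the integrator time constant can lower the leakage required by the LMI by at most a constant factor (Corollary 1). In the second family at small consensus gain and leakage, the largest admissible timescale ratio for loads with unsaturated steady states has order $1/(b\mu^2)$. Here $b$ is the line susceptance (Corollary 2).

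The oscillation comes from a $1{:}2$ resonance in which both modes gain energy. In wave theory this mechanism, limited by a nonlinear frequency shift, is called explosive resonance [10]. Our Lyapunov functions are of the diagonal type used in [1], [11], with a standard cross term.

Section II sets up the models. Sections III and IV treat small-signal and large-signal behavior. Section V applies the results to gain selection, and Section VI concludes.

## II. System Modeling and Two Families of Microgrids

### A. The Controller and Its Stability Theorem

Consider three IBRs with diagonal rating matrix $S$ and per-unit voltage band $(1-\Delta,1+\Delta)$. Let $u$ be the integrator state of [1] divided by $\Delta$. Scalar functions act entrywise on vectors. The closed loop is

$$
\begin{aligned}
\dot\theta&=\omega_{\rm nom}\mathbf 1+\Omega, & \tau_\Omega\dot\Omega&=-\Omega-mS^{-1}P,\\
V&=\mathbf 1+\Delta y,\quad y=\tanh u, & \tau_v\dot u&=\Delta^{-1}(\lambda-S^{-1}Q)-\beta y-\psi(u),\\
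\tau_d\dot\zeta&=\mathcal L\lambda, & \tau_p\dot\lambda&=S^{-1}Q-\lambda-k\mathcal L\lambda-\mathcal L\zeta .
\end{aligned}\tag{1}
$$

All gains are positive, $\mathcal L$ is the Laplacian of a connected communication graph, and $\psi(u_i)=\max\{|u_i|-3,0\}\,u_i$. A state is *unsaturated* if $|u_i|\le3$ for all $i$.

The lines have admittance matrix $(g-\mathrm jb)L$, where $L$ is a weighted Laplacian and $b>0$. Linearizing the power flow at the flat profile gives

$$
P=bL\theta+gLV+w_P,\qquad Q=-gL\theta+bLV+w_Q,\tag{2}
$$

where $(w_P,w_Q)$ is the load.

The *reduced model* is (1)–(2) with $\tau_\Omega=\tau_p=0$. The *slow model* also has $\tau_d=0$, so that every $\lambda_i$ equals the mean of $S^{-1}Q$. The means of $\theta$ and $\zeta$ do not affect the other states and are discarded. Bars denote steady-state values and tildes denote deviations from them.

The LMI of [1] asks for a matrix $\mathcal P\succ0$ on the relative angles and weights $\mathcal D_i>0$ with the following property. Along the slow model with $\psi$ omitted, the derivative of

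$$
\tfrac12\tilde\theta^\top\mathcal P\tilde\theta+\tau_v\sum_i\mathcal D_i\int_{\bar u_i}^{u_i}(\tanh s-\bar y_i)\,ds\tag{3}
$$

is a negative-definite quadratic form in $(\tilde\theta,\tilde y)$. This condition does not involve $\tau_v$. Theorem 1 of [1] states that, if the LMI is feasible, there is $\varepsilon^\star>0$ such that the steady state of the reduced model is exponentially stable whenever $\varepsilon:=\tau_d/\tau_v<\varepsilon^\star$.

### B. The Two Families

Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$, and let $e_1=(1,0,-1)^\top$ and $e_2=(1,-2,1)^\top$. A matrix with zero row and column sums is written as a $2\times2$ matrix in the orthonormal basis $e_1/\sqrt2,\ e_2/\sqrt6$. Its inverse is taken on $\mathbf 1^\perp$.

**Family R (lossy lines, slow model).** Let $g>0$ and $S=\mathrm{diag}(1+\mu,1,1-\mu)$. The lines $(1,2)$, $(2,3)$, $(1,3)$ have weights $\frac23(1+\mu)$, $\frac23(1-\mu)$, $\frac16(1-\mu^2)$. Direct multiplication gives

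$$
M:=\Pi S^{-1}L=\begin{bmatrix}1&0\\ \mu/\sqrt3&2\end{bmatrix}.
$$

**Family L (lossless lines, reduced model).** Let $g=0$, $S=I$, and

$$
\mathcal L=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad
L=\begin{bmatrix}1+3\mu^2&\frac32\mu\sqrt{1-\mu^2}\\ \frac32\mu\sqrt{1-\mu^2}&1-\frac34\mu^2\end{bmatrix}.
$$

The communication weights are $\frac23,\frac23,\frac16$, and each line weight is $\frac13+O(\mu)$. The matrix $\mathcal L^2L$ has trace $5$ and determinant $4$, so its eigenvalues are $1$ and $4$. The relative angles form a decoupled, exponentially stable linear system, which we omit. The LMI holds for every $\beta>0$, with $\mathcal P=I$ and $\mathcal D_i=1$.

Thus Family R has an ideal optimizer and tests the LMI. Family L satisfies the LMI and tests the timescale separation.

### C. A Common Normal Form

Appendix A brings both families to the five-dimensional form

$$
\begin{aligned}
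\eta'&=-A(y-w)-\delta_1K\eta,\\
u'&=B\eta-\delta_2Ay-\delta_3y-\delta_4\psi(u),\qquad y=\tanh u.
\end{aligned}\tag{4}
$$

Here $\eta\in\mathbf 1^\perp$ is the scaled angle in Family R and the scaled dual variable in Family L. As the load varies, $w$ ranges over all of $\mathbf 1^\perp$. We have $\delta_2=b_\star\delta_4$ and $\delta_3=\beta\delta_4$. With $\Lambda=(1+k)\mathcal L(I+k\mathcal L)^{-1}$, the remaining data are as follows.

| Family | $A$ | $B$ | $K$ | $\delta_1$ | $\delta_4$ | $b_\star$ |
|---|---|---|---|---|---|---|
| R | $M$ | $M$ | $M$ | $(b/g)\sqrt{m\tau_v}$ | $1/(g\sqrt{m\tau_v})$ | $b$ |
| L | $\Lambda L$ | $\Lambda$ | $\mathcal L\Lambda$ | $1/\sqrt{b\varepsilon}$ | $(1+k)\sqrt{\varepsilon/b}$ | $kb/(1+k)$ |

In Family L, $\delta_1\delta_2=k$. We put $\delta_v=\delta_2+\delta_3$ and call $\delta=\delta_1+\delta_v$ the *total damping ratio*.

**Assumption 1.** The mismatch satisfies $0<\mu\le\mu_0\min\{1,\sqrt{b_\star}\}$, where $\mu_0\le1/500$ is a sufficiently small absolute constant.

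On $\mathbf 1^\perp$, the table then gives

$$
\begin{gathered}
\mathrm{sym}A\succeq\tfrac12I,\qquad \mathrm{sym}K\succeq\tfrac12I,\qquad \mathrm{sym}(BK^{-1}A)\succeq\tfrac14I,\\
\|A\|,\|B\|,\|K\|,\|BK^{-1}A\|\le5,\qquad\|A-B^\top\|\le4\mu ,
\end{gathered}\tag{5}
$$

where $\mathrm{sym}$ denotes the symmetric part. The symbol $\lesssim$ means inequality up to an absolute constant factor.

## III. Steady State and Small-Signal Stability

### A. The Steady State

**Lemma 1 (Steady State).** *Under Assumption 1, system (4) has exactly one steady state for each $w$. It satisfies $|\bar y_i|\le30|w|$.*

*Proof.* Let $N_0=\delta_1^{-1}BK^{-1}A$. Eliminating $\eta$ leaves

$$
F(u):=(N_0+\delta_2A+\delta_3I)\tanh u+\delta_4\psi(u)=N_0w.
$$

By (5), $F$ is strictly monotone as a function of $y=\tanh u$, so it is injective. It is proper because $|\psi(u)|\to\infty$ as $|u|\to\infty$. By invariance of domain, it maps $\mathbb R^3$ onto $\mathbb R^3$.

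Multiplying the equation by $\bar y^\top$ gives $|\Pi\bar y|\le20|w|$. Multiplying it by $\mathbf 1^\top$ shows that the entries of $\bar y$ are neither all positive nor all negative. Hence $|\bar y_i|\le\sqrt2\,|\Pi\bar y|$. ∎

### B. Stability of Every Linearization

**Theorem 1 (Hurwitz Jacobian).** *Under Assumption 1, the Jacobian of (4) is Hurwitz wherever it exists, that is, at every state with $|u_i|\ne3$ for all $i$.*

*Proof.* Fix $u$, and let $D=\mathrm{diag}(\mathrm{sech}^2u_i)$ and $\ell_i=d\psi/du_i\ge0$. For $\mu=0$ we have $A=B^\top$, so $|\hat\eta|^2+\hat u^\top D\hat u$ is a strict Lyapunov function for the linearization. By continuity in $\mu$, it suffices to exclude imaginary eigenvalues under Assumption 1.

*Step 1: The eigenvalue equation.* Suppose $s=\mathrm j\omega$, $\omega\ge0$, is an eigenvalue with eigenvector $(\hat\eta,\hat u)$. In this proof, write

$$
y=D\hat u,\qquad Z_i=\frac{\beta+(\ell_i+s/\delta_4)\cosh^2u_i}{b_\star},\qquad Y_i=\frac1{Z_i},\qquad z_i=Z_iy_i .
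$$

Eliminating $\hat\eta$ gives $\delta_2z=-Ny$, where $N=[\delta_2I+B(sI+\delta_1K)^{-1}]A$. Therefore $z\neq0$, $\mathbf 1^\top z=0$, and $\Pi y=-Hz$ with $H=\delta_2N^{-1}$.

Let $\Pi_n$ be the orthogonal projector onto $e_n$. By Appendix A, $H=H_1E_1+H_2E_2$, where $E_n=\Pi_n+O(\mu)$ is real and

$$
H_n=p_n+\frac{(1-p)s}{n(s+nq)},\qquad 0<p<1,\quad q>0,\quad p_1=p,\quad p_2\in\{p/2,p\}.\tag{6}
$$

Thus

$$
\operatorname{Re}H_n=p_n+\frac{(1-p)\omega^2}{n(\omega^2+n^2q^2)},\qquad
\operatorname{Im}H_n=\frac{(1-p)\omega q}{\omega^2+n^2q^2}.
$$

Writing $H_1=h+\mathrm jf$, we obtain

$$
\begin{gathered}
h/8\le\operatorname{Re}H_2\le h,\qquad f/4\le\operatorname{Im}H_2\le f,\qquad|H_1|^2\le h,\\
f\le2h\ \text{ if }\omega\ge q/2,\qquad\operatorname{Im}H_2\le\tfrac5{17}f\ \text{ if }\omega\le q/2 .
\end{gathered}\tag{7}
$$

Write $z=\alpha_1e_1+\alpha_2e_2$, $J=\operatorname{Im}(\alpha_1\alpha_2^*)$, and $\check H=H-H_1\Pi_1-H_2\Pi_2$. For any real matrix $X$ we have $|\operatorname{Im}(z^*Xz)|\lesssim\|X\||J|$. Consequently,

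$$
|\operatorname{Re}(z^*X\check Hz)|\lesssim\mu\|X\|\,(h|z|^2+f|J|).\tag{8}
$$

*Step 2: An upper bound on the dissipation.* Define

$$
W=\sum_i\operatorname{Re}Y_i\,|z_i|^2+h|z|^2>0 .
$$

Take real parts in $\sum_iY_i|z_i|^2=-z^*Hz$. By (7) and (8), for small $\mu_0$,

$$
W\lesssim\mu f|J|.\tag{9}
$$

Since $|J|\le|z|^2$, this is impossible when $f\le2h$. Hence $f>0$ and $\omega<q/2$.

Next, $z=(\alpha_2+\alpha_1,\,-2\alpha_2,\,\alpha_2-\alpha_1)^\top$ and $y_2=-2Y_2\alpha_2$. With $X=e_2e_1^\top/6+e_1e_2^\top/2$,

$$
\begin{aligned}
Y_1|z_1|^2-Y_3|z_3|^2&=\alpha_2^*\,e_1^\top y+\alpha_1^*\,(e_2^\top y+2y_2)\\
&=-2H_1\alpha_1\alpha_2^*-(6H_2+4Y_2)\alpha_1^*\alpha_2-z^*X\check Hz .
\end{aligned}
$$

Taking real parts and using $\operatorname{Im}Y_2\le0$ gives

$$
\big(2f-6\operatorname{Im}H_2+4|\operatorname{Im}Y_2|\big)|J|\lesssim W+\mu f|J|+\operatorname{Re}Y_2\,|\alpha_1\alpha_2| .
$$

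By (7), $2f-6\operatorname{Im}H_2\ge\frac4{17}f$. By (9), the first two terms on the right can be absorbed on the left. Since $|J|\le|\alpha_1\alpha_2|$ and $4\operatorname{Re}Y_2|\alpha_2|^2\le W$, it follows that

$$
(f+|Y_2|)|J|\lesssim\operatorname{Re}Y_2\,|\alpha_1\alpha_2|\lesssim|z|\sqrt{W\operatorname{Re}Y_2}.
$$

Combining this with (9) yields

$$
(1+|Y_2|/f)^2\,W\lesssim\mu^2\operatorname{Re}Y_2\,|z|^2.\tag{10}
$$

*Step 3: A lower bound on the dissipation.* We show that

$$
\operatorname{Re}Y_2\,|z|^2\lesssim(1+1/b_\star)(1+|Y_2|/f)^2\,W.\tag{11}
$$

This contradicts (10), because $\mu^2(1+1/b_\star)\le2\mu_0^2$.

Note that $\operatorname{Re}Y_i|z_i|^2=\operatorname{Re}Z_i|y_i|^2$ and that $\operatorname{Re}Z_i$ is nondecreasing in $|u_i|$. If $|u_2|\le\min\{|u_1|,|u_3|\}$, then

$$
W\ge\operatorname{Re}Z_2\,|y|^2\ge\operatorname{Re}Z_2\,|Hz|^2\gtrsim\frac{f^2}{|Y_2|^2}\operatorname{Re}Y_2\,|z|^2,
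$$

which gives (11).

Otherwise $|u_l|<|u_2|$ for some $l\in\{1,3\}$. Since $|z|^2\lesssim|z_l|^2+|z_2|^2$, it suffices to prove $\operatorname{Re}Y_2|z_l|^2\lesssim(1+1/b_\star)W$. With $C_i=\cosh^2u_i$,

$$
\frac{b_\star}{\operatorname{Re}Y_i}=\beta+\ell_iC_i+\frac{(\omega/\delta_4)^2}{\beta/C_i^2+\ell_i/C_i}.
$$

Here $\ell_i=0$ for $|u_i|<3$, and $\ell_i/C_i=(2|u_i|-3)/C_i$ decreases for $|u_i|>3$. So $\operatorname{Re}Y_i$ is nonincreasing in $|u_i|$ on each of these two ranges. If $|u_l|$ and $|u_2|$ lie in the same range, then $\operatorname{Re}Y_2|z_l|^2\le\operatorname{Re}Y_l|z_l|^2\le W$.

Finally, let $|u_l|<3<|u_2|$, and let $Z_+$ be the limit of $Z_i$ as $|u_i|\downarrow3$. Then $|Z_+|\ge|Z_l|$ and $\operatorname{Re}Z_+=\operatorname{Re}Z_l+R$, where $R=3\cosh^2(3)/b_\star\le\operatorname{Re}Z_2$. Hence

$$
\operatorname{Re}Y_2\,|z_l|^2\le\frac{\operatorname{Re}Z_+}{|Z_+|^2}|z_l|^2\le\operatorname{Re}Z_l\,|y_l|^2+2R|y_2|^2+2R|y_l-y_2|^2 .
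$$

The first two terms sum to at most $2W$. For the third, $|y_l-y_2|^2\lesssim|H_1|^2|z|^2\le W$ by (7). This proves (11). ∎

## IV. Large-Signal Behavior

### A. Convergence When the Damping Exceeds the Mismatch

**Theorem 2 (Global Convergence).** *Under Assumption 1, the steady state of (4) is globally asymptotically stable in each of the following cases:*

1. *$\delta_1\delta_v>16\mu^2$. In Family R, the LMI is then feasible.*
2. *$\delta_1\ge50\mu$ and the steady state is unsaturated.*

*Proof.* Let $a=|\tilde\eta|$, $x=|\Pi\tilde y|$, and

$$
\mathcal S_0=\tfrac12a^2+\sum_i\int_{\bar u_i}^{u_i}(\tanh s-\bar y_i)\,ds .
$$

This function is positive definite and radially unbounded. By (5),

$$
\mathcal S_0'\le4\mu ax-\tfrac{\delta_1}2a^2-\tfrac{\delta_2}2x^2-\delta_3|\tilde y|^2-\delta_4\tilde y^\top\tilde\psi,\qquad\tilde y^\top\tilde\psi\ge0.\tag{12}
$$

In case 1, the terms without $\tilde\psi$ are negative definite in $(\tilde\eta,\tilde y)$. In Family R, $\mathcal S_0$ has the form (3), so the LMI is feasible.

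In case 2 we may assume $\delta_1\delta_v\le16\mu^2$. Then $\delta_v\le\delta_1$ and $\delta_1(\delta_3+\delta_4)\le16\mu^2(1+1/b_\star)\le32$. Set

$$
\mathcal S=\mathcal S_0+\kappa\,\tilde\eta^\top\tilde y,\qquad\kappa=50\mu^2/\delta_1\le\mu\le\delta_1/50 .
$$

Since $\tanh$ is $1$-Lipschitz, $\mathcal S_0\ge\frac12(a^2+|\tilde y|^2)$, so $\mathcal S\ge(1-\kappa)\mathcal S_0$. With $D=\mathrm{diag}(\mathrm{sech}^2u_i)$,

$$
(\tilde\eta^\top\tilde y)'\le-\tfrac12x^2+10\delta_1ax+5a^2+\delta_3a|\tilde y|+\delta_4a|D\tilde\psi| .
$$

We have $|D\tilde\psi|^2\le\tilde y^\top\tilde\psi$. Indeed, if $u_i>3\ge|\bar u_i|$, then $\tilde\psi_i=u_i(u_i-3)$, $\tilde y_i\ge(u_i-3)D_{ii}$, and $u_iD_{ii}\le1$. The case $u_i<-3$ is symmetric, and otherwise $\tilde\psi_i=0$.

The indefinite terms of $\mathcal S'$ satisfy

$$
\begin{aligned}
(4\mu+10\kappa\delta_1)ax&\le5\mu ax\le\tfrac{\delta_1}4a^2+\tfrac\kappa2x^2,\\
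\kappa\delta_3a|\tilde y|+\kappa\delta_4a|D\tilde\psi|&\le\tfrac{\delta_3}2|\tilde y|^2+\delta_4\tilde y^\top\tilde\psi+\kappa^2(\delta_3+\delta_4)a^2 .
\end{aligned}
$$

Also $5\kappa\le\delta_1/10$ and $\kappa^2(\delta_3+\delta_4)\le\delta_1/20$. Together with (12), these bounds give $\mathcal S'\le-\frac{\delta_1}{10}a^2-\frac{\delta_3}2|\tilde y|^2$. ∎

For $\mu=0$, inequality (12) gives convergence for all gains. The same holds for two IBRs in either setting, since $\mathbf 1^\perp$ is then a line and $\eta$ can be scaled to make $A=B$. The next theorem therefore uses the fewest IBRs possible in these settings.

### B. Oscillation When the Mismatch Exceeds the Damping

**Theorem 3 (Hidden Oscillation).** *There is an absolute constant $c>0$ such that the following holds in both families under Assumption 1.*

1. *If $\delta\le c\mu$, there is a constant load for which (4) has a nonconstant periodic solution. Its voltage amplitude has order $\Delta\sqrt{\delta/\mu}$. Both this solution and the steady state satisfy $|u_i|<1$.*
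2. *There is $c_\mu\in(0,c\mu]$, depending only on $\mu$, such that this solution is orbitally exponentially stable whenever $\delta\le c_\mu$.*

*Proof. Step 1: Coordinates.* Let $A_0,B_0,K_0$ be the matrices $A,B,K$ at $k=0$; in Family R they do not depend on $k$. The product $B_0A_0$ is $M^2$ or $\mathcal L^2L$, so its eigenvalues are $1$ and $4$. Choose corresponding unit eigenvectors $\phi_1,\phi_2$, smooth in $\mu$, with $\chi:=\phi_1^\top\phi_2>0$. First-order perturbation gives

$$
\chi=\mu/\sqrt3+O(\mu^2)\ \text{ in Family R},\qquad\chi=3\mu/2+O(\mu^2)\ \text{ in Family L}.
$$

We use $\chi$ as a parameter in place of $\mu$. Define $\gamma^2=6\delta/\chi$ and $d_i=\delta_i/\delta$ for $i=1,2,3$. Then $\delta_i=\chi\gamma^2d_i/6$, and $d$ lies in a compact simplex. In Family L, $k=\delta_1\delta_2=O(\chi^2\gamma^4)$. Introduce $x_0,w_1,w_2\in\mathbb R$ and $z_1,z_2\in\mathbb C$ by

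$$
\begin{gathered}
w=\gamma(w_1\phi_1+w_2\phi_2),\qquad B_0\eta=-\gamma\sum_{n=1}^2n\operatorname{Im}z_n\,\phi_n,\\
u=\gamma U,\qquad U=x_0\mathbf 1+\sum_{n=1}^2(w_n+\operatorname{Re}z_n)\phi_n .
\end{gathered}
$$

On bounded sets and for small $\gamma$, the term $\psi$ vanishes. The vector field is then smooth in the state and in $(\gamma^2,\chi,d,w_1,w_2)$, including at $\gamma=0$ and $\chi=0$. At $\gamma=0$ it reduces to $z_n'=\mathrm jnz_n$, $x_0'=0$.

*Step 2: The return map.* Let $r_n=|z_n|$ and $\varphi=\arg z_2-2\arg z_1$. Consider the return map to the section $\arg z_1=0$, and write $[\![\cdot]\!]$ for the increment over one return. First-order averaging [12] gives

$$
[\![(r_1,r_2,\varphi)]\!]=\tfrac\pi6\gamma^2\big((f_1,f_2,f_3)+O(\gamma^2)\big).
$$

Appendix B shows that, at $x_0=0$,

$$
\begin{aligned}
f_1&=-\chi\sigma_1r_1+(w_2+2\chi w_1)r_1r_2\sin\varphi,\\
f_2&=-\chi\sigma_2r_2-w_2r_1^2\sin\varphi,\\
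f_3&=4(w_1^2-w_2^2)+\tfrac12(r_1^2-r_2^2)+\big[2(w_2+2\chi w_1)r_2-w_2r_1^2/r_2\big]\cos\varphi .
\end{aligned}\tag{13}
$$

Here $\sigma_1=1+O(\chi)$ and $\sigma_2=\sigma+O(\chi)$, where $\sigma\in[1,4]$ depends only on $d$ and the family. For $-2\chi w_1<w_2<0$ and $\sin\varphi>0$, the resonant terms increase both amplitudes. This range is empty when the mismatch is zero.

Summing the equations for $u$ in (4) gives

$$
[\![x_0]\!]=-\delta_3G_0,\qquad G_0=\int\frac{\mathbf 1^\top y}{3\gamma}\,dt=2\pi x_0+O(\gamma^2),\tag{14}
$$

where the integral is over one return.

*Step 3: An energy balance.* To make $c$ independent of $\mu$, we must allow $\chi\ll\gamma^2$. In that range the averaging error can exceed the terms of order $\chi$ in (13). We therefore replace $r_1$ by

$$
\mathcal E=\tfrac12(r_1^2+r_2^2)+\sum_i\Big(\gamma^{-2}\log\cosh(\gamma U_i)-\tfrac12U_i^2\Big).
$$

At $\chi=0$ we have $\delta_1=\delta_2=\delta_3=0$ and $A=B=B^\top$. The system then conserves $x_0$ and the energy $\frac12|\eta|^2+\sum_i\log\cosh u_i-w^\top u$. This energy equals

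$$
\gamma^2\big(\mathcal E+\tfrac32x_0^2-\tfrac12w_1^2-\tfrac12w_2^2\big),
$$

so $\mathcal E$ is conserved as well.

The smooth function $[\![\mathcal E]\!]$ thus vanishes both at $\chi=0$ and at $\gamma^2=0$. Hence $[\![\mathcal E]\!]=\frac\pi6\chi\gamma^2G_1$ with $G_1$ smooth. At $\gamma=0$ and $x_0=0$,

$$
G_1=\frac{r_1f_1+r_2f_2}\chi=2w_1r_1^2r_2\sin\varphi-\sigma_1r_1^2-\sigma_2r_2^2 .
$$

Define $G_2$ and $G_3$ by $[\![r_2]\!]=\frac\pi6\gamma^2G_2$ and $[\![\varphi]\!]=\frac\pi6\gamma^2G_3$.

*Step 4: Existence.* Fix $r_1=3$ and $r_2=9$. We solve $(G_0,G_2,G_3,G_1)=0$ for $(x_0,w_2,w_1,\varphi)$. At $\gamma=\chi=0$, a solution is $(0,0,3,\varphi_\star)$, where

$$
\sin\varphi_\star=\frac{1+9\sigma}{54},\qquad0<\varphi_\star<\frac\pi2 .
$$

In the stated orders, the Jacobian at this solution is lower triangular. Its diagonal entries are $2\pi$, $-9\sin\varphi_\star$, $24$, and $486\cos\varphi_\star$. They are bounded away from zero uniformly in $d$. The implicit function theorem therefore gives a solution for all $\gamma$ and $\chi$ below absolute constants.

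At this solution, $x_0$, $r_2$, $\varphi$, and $\mathcal E$ return to their initial values. So does $r_1$, because $\partial\mathcal E/\partial r_1=r_1+O(\gamma^2)>0$. The orbit is periodic, and its amplitude in $u$ has order $\gamma$. By Lemma 1, $\bar u=O(\gamma)$. Since $\gamma^2$ has order $\delta/\mu$, part 1 follows for small $c$.

*Step 5: Stability.* Fix $\chi>0$ and write the derivative of the return map at the fixed point as $I+\frac\pi6\gamma^2\mathcal J$. As $\gamma\to0$, the fixed point tends to a zero of (13). The $(r_1,r_2,\varphi)$ block of $\mathcal J$ tends to the Jacobian of (13) there. In the coordinates $(\log r_1,\log r_2,\varphi)$, that Jacobian is

$$
\mathcal J_3=\begin{bmatrix}0&\Gamma_1&\Theta_1\\2\Gamma_2&-\Gamma_2&\Theta_2\\9+2\Theta_2&-81+2\Theta_1-\Theta_2&-2\Gamma_1-\Gamma_2\end{bmatrix},
$$

where $\Gamma_n=\chi\sigma_n$ and $\Theta_n=\Gamma_n\cot\varphi$. Its characteristic polynomial $s^3+b_1s^2+b_2s+b_3$ has

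$$
\begin{aligned}
b_1&=2(1+\sigma)\chi+O(\chi^2),\\
b_2&=9(9\sigma-1)\chi\cot\varphi_\star+O(\chi^2),\\
b_3&=144\sigma\chi^2\cot\varphi_\star+O(\chi^3).
\end{aligned}
$$

For small $\mu_0$ these coefficients are positive, and

$$
b_1b_2-b_3=18(9\sigma^2-1)\chi^2\cot\varphi_\star+O(\chi^3)>0 .
$$

By the Routh–Hurwitz criterion, $\mathcal J_3$ is Hurwitz, uniformly in $d$.

By (14), the last row of $\mathcal J$ is $-2\chi d_3\big((0,0,0,1)+O(\gamma^2)\big)$. So the eigenvalues of $\mathcal J$ tend, uniformly in $d$, to those of $\mathcal J_3$ and to $-2\chi d_3$. When $d_3$ is near zero, the fourth eigenvalue is separated from the others and is therefore real. It is negative because

$$
\det\mathcal J=-2\chi d_3\big(\det\mathcal J_3+O(\gamma^2)\big)>0 .
$$

All eigenvalues of $I+\frac\pi6\gamma^2\mathcal J$ thus lie inside the unit circle once $\gamma$ is below a bound that depends only on $\chi$. This proves part 2. ∎

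The smooth saturation is essential to this orbit. If $\tanh$ is replaced by a hard limiter, the dynamics inside the band are linear, and they are Hurwitz by Theorem 1 at $u=0$. No periodic orbit can then stay inside the band.

In Family R, one load step can start the oscillation. By (14), the orbit contains a point with $\mathbf 1^\top y=0$. Such a point is the steady state for some other load $(w_P,w_Q)$, and that steady state is exponentially stable by Theorem 1.

### C. Persistence in the Full Model

**Proposition 1 (Full Closed Loop).** *Take a microgrid and load from part 2 of Theorem 3. Replace (2) by the nonlinear ac power flow, with shunt admittances that draw $w_P+\mathrm jw_Q$ at unit voltage. Keep $w_P/\Delta$ and $w_Q/\Delta$ fixed, and let $\Delta$ be sufficiently small. Then let $\tau_\Omega$, $\tau_p$, and (in Family R) $\tau_d$ be sufficiently small, in fixed ratios. System (1) has both an exponentially stable steady state and an orbitally exponentially stable periodic orbit, modulo the means of $\theta$ and $\zeta$.*

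*Proof.* Divide the relative angles, $\Omega$, $\lambda$, $\zeta$, and the powers by $\Delta$. On compact sets, the nonlinear power flow then differs from (2) by $O(\Delta)$ in the $C^1$ norm. By Theorems 1 and 3, the steady state and the orbit are hyperbolic attractors in a region where the field is smooth. Both persist for small $\Delta$.

With the slow states frozen, the eliminated states obey a linear system. In Family L it is Hurwitz because $I+k\mathcal L\succ0$. In Family R its characteristic factors are $\tau_\Omega s+1$, $\tau_ps+1$, and $\tau_p\tau_ds^2+(1+k\nu)\tau_ds+\nu^2$, for each nonzero eigenvalue $\nu$ of $\mathcal L$. It is again Hurwitz.

By Fenichel's theorem [13], there is an exponentially attracting, locally invariant slow manifold over any compact set in that region. Its vector field is $C^1$-close to the reduced one. Both attractors therefore persist. ∎

Adding multiples of $S\mathbf 1$ to $w_P$ and $w_Q$ does not change (4). The shunts can therefore be taken to be passive resistive-inductive loads.

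## V. Case Studies: Limits on Gain Selection

### A. Case Study 1: The LMI and the Leakage Gain

**Corollary 1 (The LMI Is Order-Sharp).** *Consider Family R under Assumption 1.*

1. *Let $b/g\le c\mu/4$. The LMI is feasible if $\beta\ge16\mu^2g^2/b$. If $\beta\le c^2\mu^2g^2/(8b)$, then for every $m$, some $\tau_v$ and some load produce a periodic orbit.*
2. *Let $m\tau_v\ge1+\beta/b$. Every unsaturated steady state is globally asymptotically stable if $m\tau_v\ge(50\mu g/b)^2$. This fails for some load if $m\tau_v\le\big(c\mu g/(2b)\big)^2$.*

*Proof.* Here $\delta_1\delta_v=(b^2+b\beta)/g^2$, so Theorem 2 gives feasibility in part 1. For the lower bound, choose $m\tau_v=1+\beta/b$. Then $\delta_1=\delta_v\le c\mu/2$, and Theorem 3 applies. In part 2 we have $\delta_v\le\delta_1=(b/g)\sqrt{m\tau_v}$, and the claims follow from Theorems 2 and 3. ∎

Part 1 limits the accuracy that can be certified. Let $\mathsf e=\Pi S^{-1}\bar Q$ be the sharing error at an unsaturated steady state. Let $\mathsf e_0$ be the steady-state error when the voltages are held at $V=\mathbf 1$. Equations (1) and (2) give $\mathsf e=-\beta(\bar V-\mathbf 1)$ and

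$$
\Big(I+\frac{b^2+g^2}{b\beta}M\Big)\mathsf e=\mathsf e_0 .
$$

In the range of part 1, the gain $\beta=16\mu^2g^2/b$ satisfies the LMI and gives $|\mathsf e|\lesssim\mu^2|\mathsf e_0|$. Any gain that guarantees convergence for all loads and all $\tau_v$ gives $|\mathsf e|\gtrsim\mu^2|\mathsf e_0|$. Small-signal analysis alone would allow $\beta\to0$ and a vanishing error.

Part 2 shows that a smaller leakage can be certified by using $\tau_v$. The integrator time constant must then have order at least $\mu^2(R/X)^2/m$, where $R/X=g/b$.

Finally, fix $\mu\le\mu_0$, $b=1$, and any $m,\tau_v,\beta$, for example the values $1.57$, $1$, $0.01$ used in [1]. Then $\delta\to0$ as $g\to\infty$. An attracting orbit thus exists for some load at every sufficiently large $R/X$.

### B. Case Study 2: Timescale Separation

**Corollary 2 (Order of the Required Separation).** *Consider Family L under Assumption 1, with $k+(1+k)\beta/b\le c^2\mu^2/4$. Let $\varepsilon_{\rm gl}$ be the largest number such that, for all $\varepsilon<\varepsilon_{\rm gl}$, every unsaturated steady state is globally asymptotically stable. Then*

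$$
\frac1{2500\,b\mu^2}\le\varepsilon_{\rm gl}\le\frac4{c^2\,b\mu^2}.
$$

*The LMI is feasible, and the conclusion of Theorem 1 holds for every $\varepsilon>0$.*

*Proof.* Here $\delta_1=(b\varepsilon)^{-1/2}$ and $\delta_1\delta_v=k+(1+k)\beta/b$. The lower bound is case 2 of Theorem 2. At $\varepsilon=4/(c^2b\mu^2)$ we have $\delta_1=c\mu/2\ge\delta_v$, so Theorem 3 applies. Assumption 1 does not involve $\varepsilon$. ∎

In particular, no fixed ratio, such as the rule $\tau_v\ge10\tau_d$ suggested in [1], guarantees convergence for all networks and consensus gains. Fix $\varepsilon$, $\beta$, and $\mu<\mu_0$, take $k=1/b$, and let $b\to\infty$. Then $b_\star\to1$ and $\delta\to0$, so an attracting orbit appears for some load.

This example needs a small consensus gain. The simulations in [1] use $k=7.24$, for which case 1 of Theorem 2 gives convergence in Family L.

## VI. Conclusion

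Neither hypothesis of the stability theorem in [1] can be replaced by small-signal analysis if convergence from all initial states is required. Three IBRs and an arbitrarily small mismatch suffice to produce an attracting periodic orbit while every linearization is stable. In our two families, and in the regimes of Corollaries 1 and 2, the required leakage, integrator time constant, and timescale separation are determined up to absolute constants.

We have not computed $\mu_0$, $c$, or $c_\mu$, so we do not claim that Family R oscillates at the $R/X$ ratios of commercial cables. Theorems 2 and 3 also leave undecided the region $\delta_1\ll\mu\ll\delta_v$ with $\delta_1\delta_v\le16\mu^2$.

## Appendix A: Components of the Normal Form

In Family R, put $\vartheta=\Pi\theta/\Delta$. Up to constant vectors in $\mathbf 1^\perp$ set by the load,

$$
\dot\vartheta=-mM(b\vartheta+gy),\qquad\tau_v\dot u=M(g\vartheta-by)-\beta y-\psi(u).
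$$

We take $\eta=\vartheta/\sqrt{m\tau_v}$.

In Family L, $\lambda=(I+k\mathcal L)^{-1}(Q-\mathcal L\zeta)$, so

$$
\tau_d\dot\zeta=\frac{\Lambda(Q-\mathcal L\zeta)}{1+k},\qquad
\tau_v\dot u=-\frac{\Lambda(kQ+\zeta)}{(1+k)\Delta}-\beta y-\psi(u),
$$

with $Q=b\Delta Ly+w_Q$. We take $\eta=-\sqrt{\varepsilon/b}\;\Pi\zeta/\Delta$.

In both families, measure time in units of $\tau_v\delta_4$, and shift $\eta$ to remove the constant from the equation for $u$. This gives (4). In Family R, every $w\in\mathbf 1^\perp$ is obtained by choosing $w_P$. In Family L, $Aw=-(I+k\mathcal L)\Lambda w_Q/(b\Delta)$, so every $w$ is obtained by choosing $w_Q$.

For (6), set $p=\delta_1\delta_2/(1+\delta_1\delta_2)$ and $q=(1+\delta_1\delta_2)/\delta_2$. In Family R, $N$ is a function of $M$. Thus $E_n$ is the spectral projector of $M$ for the eigenvalue $n$, and

$$
H_n=\frac{s+n\delta_1}{n(s+nq)}=\frac pn+\frac{(1-p)s}{n(s+nq)} .
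$$

In Family L, $\Lambda$ has eigenvalues $\Lambda_n=n(1+k)/(1+kn)$, and $N$ is a diagonal matrix times $L$. Thus $E_n=L^{-1}\Pi_n$, and

$$
H_n=\frac{s/\Lambda_n+n\delta_1}{s+nq}=p+\frac{(1-p)s}{n(s+nq)} .
$$

## Appendix B: The Averaged Equations

Let $x_0=0$ and $U_n=w_n+\operatorname{Re}z_n$. Every $U\in\mathbf 1^\perp\subset\mathbb R^3$ satisfies $\Pi U^3=\frac12|U|^2U$, because its entries are the roots of a cubic $x^3-\frac12|U|^2x-\text{const}$. Since $y=\gamma U-\gamma^3U^3/3+O(\gamma^5)$, the nonlinearity contributes

$$
-\frac{\mathrm jn\gamma^2}6|U|^2U_n,\qquad|U|^2=U_1^2+2\chi U_1U_2+U_2^2,
$$

to $z_n'$ at order $\gamma^2$.

Put $z_n=a_ne^{\mathrm jnt}$. The $n$th harmonic of $|U|^2U_n$ is $\operatorname{Re}(T_ne^{\mathrm jnt})$, where

$$
\begin{aligned}
T_1&=\big(3w_1^2+4\chi w_1w_2+w_2^2+\tfrac34r_1^2+\tfrac12r_2^2\big)a_1+(w_2+2\chi w_1)a_1^*a_2,\\
T_2&=\big(w_1^2+4\chi w_1w_2+3w_2^2+\tfrac12r_1^2+\tfrac34r_2^2\big)a_2+\tfrac12w_2a_1^2 .
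\end{aligned}
$$

The matrices $K_0$ and $B_0$ commute. In the damping terms, only the diagonal entries $K_{nn}$ and $A_{nn}$ of $K_0$ and $A_0$ in the basis $\phi_1,\phi_2$ survive averaging. They contribute $-\frac12(\delta_1K_{nn}+\delta_2A_{nn}+\delta_3)a_n$. The averaged system is therefore

$$
a_n'=-\frac{\gamma^2}{12}\big(\chi\sigma_na_n+\mathrm jnT_n\big),\qquad\sigma_n=d_1K_{nn}+d_2A_{nn}+d_3 .
$$

Up to $O(\chi)$, we have $A_{nn}=n$ and $K_{11}=1$, while $K_{22}$ is $2$ in Family R and $4$ in Family L. Hence $\sigma_1=1+O(\chi)$ and $\sigma_2=\sigma+O(\chi)$ with $\sigma\in[1,4]$. In polar coordinates, the averaged system is $(r_1,r_2,\varphi)'=\frac{\gamma^2}{12}(f_1,f_2,f_3)$, with $f_1,f_2,f_3$ as in (13).
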